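# A short proof of dual convergence of the Bregman proximal point method for linear programming with power-type barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bregman proximal point method for a solvable, strictly feasible linear program. The barrier is separable, and near the boundary its second derivative is asymptotically a multiple of a power, greater than one, of the magnitude of its first derivative. Cruz Neto, Ferreira, Iusem and Monteiro proved that the multipliers of the subproblems then converge to a weighted center of the dual optimal set, provided that the reciprocals of the proximal parameters have infinite sum. We give a short proof of their theorem under the same hypotheses. It works directly with the iterates and rests on an elementary lemma about sign patterns.

## 1. Introduction

Consider the linear programming problem

$$\min\{c^{T}x : Ax=b,\ x\ge 0\}, \tag{1}$$

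with $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. A convex barrier $\varphi$ for the non-negative orthant defines the Bregman distance $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\nabla\varphi(y)^T(x-y)$. Starting from $x^0>0$, the proximal point method computes

$$x^{k+1}=\arg\min\{c^Tx+\lambda_kD_\varphi(x,x^k): Ax=b\}, \tag{2}$$

where, throughout this article, $\lambda_k>0$ and $\sum_k\lambda_k^{-1}=+\infty$. The multipliers of these subproblems yield the *dual sequence*

$$s^k\equiv\lambda_k\big(\nabla\varphi(x^k)-\nabla\varphi(x^{k+1})\big)\in c+\operatorname{Im}A^T. \tag{3}$$

The primal sequence was studied by Censor and Zenios [1], Chen and Teboulle [2], and Iusem, Svaiter and Cruz Neto [3]. Iusem and Monteiro [4] proved the convergence of weighted averages of the $s^k$ for a broad class of barriers. The convergence of $\{s^k\}$ itself is the main theorem of Cruz Neto, Ferreira, Iusem and Monteiro [5, Theorem 4.3]. It holds for solvable, strictly feasible problems and for separable barriers satisfying hypotheses H1 and H2 below, such as

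1. $\varphi(x)=\sum_j(x_j^\alpha-x_j^\beta)$, where $0<\beta<1\le\alpha$;
2. $\varphi(x)=-\sum_j\log x_j$;
3. $\varphi(x)=\sum_jx_j^{-\alpha}$, where $\alpha>0$.

Among recent works, Chen, Fan and So [6] treat primal convergence for more general objectives. Hou, Tang and Toh [7] obtain dual convergence in constrained optimal transport with entropic barriers, which do not satisfy H2. We know of no proof of the theorem of [5] other than the original one.

That proof begins with the convergence of the primal and dual central paths. This is taken from [3] and [4], the latter after an asymptotic study of the conjugate of $\varphi$. Following Adler and Monteiro [8], the paths are then differentiated, the limit of a perturbed dual path is identified, and the conclusion is transferred to the iterates.

Our proof needs none of these results on paths or conjugates, nor the convergence of $\{x^k\}$. It uses one principle: a vector that has the signs of an element of $\operatorname{Null}A$, and is close to $\operatorname{Im}A^T$, must be small. The optimality condition for the expected dual limit supplies a direction $d\in\operatorname{Null}A$. We apply the principle once to compare the iterates with a ray in the direction $d$, and once to compare the steps with $d$. Beyond elementary calculus and convexity, the only result we quote is strict complementarity in linear programming.

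The principle and its compactness proof are due to Stewart [9]. It is a form of the bound on weighted projections also found by Dikin (see [10]) and Todd [11], which is a familiar tool for affine scaling methods. Two features of our argument have counterparts in [5]. The ray is suggested by the asymptotics in their Corollary 3.5, and the limiting weights in our last step are, up to a constant, the reciprocals of those in their Lemma 3.1 and Theorem 3.2. Our contribution is the pair of direct comparisons that replaces the analysis of the paths.

Section 2 contains the assumptions and two lemmas. Section 3 makes the first comparison, and subsection 4.1 makes the second, which completes the proof. Subsection 4.2 recovers the convergence rates of [5] by the same method. Section 5 contains some remarks.

### 1.1 Notation

For an index set $J$, we write $x_J$ for the corresponding subvector of $x$ and $A_J$ for the corresponding columns of $A$. The componentwise product of vectors $w$ and $y$ is $wy$. Norms and distances are Euclidean. We say that $v$ *conforms to* $h$ if $v_jh_j>0$ whenever $v_j\neq0$. This relation is transitive, and $wh$ conforms to $h$ for every vector $w\ge0$.

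## 2. Preliminaries

In this section we state the hypotheses, describe the dual limit and prove the sign lemma. Our standing assumptions on problem (1) are:

**(A1)** Its solution set $X^*$ is non-empty.

**(A2)** There is $\tilde x>0$ with $A\tilde x=b$.

The barrier has the form $\varphi(x)=\sum_j\varphi_j(x_j)$, and we always assume:

**(H1)** Each $\varphi_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, strictly convex and twice continuously differentiable on $(0,\infty)$, with $\lim_{\xi\downarrow0}\varphi_j'(\xi)=-\infty$.

**(H2)** For some $\gamma\in(0,1)$ and every $j$, the limit $r_j\equiv\lim_{\xi\downarrow0}-\varphi_j'(\xi)/\varphi_j''(\xi)^\gamma$ exists in $(0,\infty)$.

These are the hypotheses of [5], without their normalizations of $\varphi_j(0)$ and of the rank of $A$. They make (2) well defined. Indeed, $c^Tx$ is bounded below on the feasible set of (1), and $D_\varphi(\cdot,x^k)$ is strictly convex with compact level sets, so there is a unique minimizer. The infinite slope in H1 makes this minimizer positive, and (3) is its optimality condition.

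Put $q\equiv1/\gamma-1>0$ and $a_j\equiv r_j^{1/\gamma}/q$. Then

$$\lim_{\xi\downarrow0}\frac{q\,\varphi_j''(\xi)}{(-\varphi_j'(\xi))^{q+1}}=\frac1{a_j},\qquad \lim_{\xi\downarrow0}\ \xi\,(-\varphi_j'(\xi))^q=a_j. \tag{4}$$

The first limit restates H2. The second follows from it by L'Hospital's rule applied to $(-\varphi_j'(\xi))^{-q}/\xi$.

The strict complementarity theorem of Goldman and Tucker [12] states that, under A1, there are a partition $(B,N)$ of $\{1,\dots,n\}$ and points $\hat x\in X^*$ and $\hat s\in c+\operatorname{Im}A^T$ such that

$$\hat x_B>0,\quad \hat x_N=0,\qquad \hat s_B=0,\quad \hat s_N>0 .$$

The dual optimal set is therefore $S^*=\{s\in c+\operatorname{Im}A^T: s_B=0,\ s_N\ge0\}$. The limit identified in [5] is the minimizer over $S^*$ of

$$\sigma(s)\equiv\begin{cases}\displaystyle\sum_{j\in N}\frac{a_j\,s_j^{1-q}}{q-1},& q\ne1,\\[3mm] \displaystyle-\sum_{j\in N}a_j\log s_j,& q=1,\end{cases}$$

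where the value of a term at $s_j=0$ is its limit, possibly $+\infty$.

**Lemma 2.1.** *The function $\sigma$ has a unique minimizer $s^*$ over $S^*$. Moreover, $s_N^*>0$, and there is a vector $d$ such that*

$$Ad=0,\qquad d_j=a_j(s_j^*)^{-q}\quad\text{for all } j\in N. \tag{5}$$

*Proof.* The set $S^*$ is compact, because $\tilde x^Ts=c^T(\tilde x-\hat x)$ on it. The function $\sigma$ is lower semicontinuous, strictly convex in $s_N$ and finite at $\hat s$, so it has a unique minimizer $s^*$. For $j\in N$, the derivative $\partial\sigma/\partial s_j=-a_js_j^{-q}$ tends to $-\infty$ as $s_j\downarrow0$. Hence a point with $s_j=0$ is improved by a small move towards $\hat s$, and so $s_N^*>0$.

It follows that $-\nabla\sigma(s^*)$ is orthogonal to $\operatorname{Im}A^T\cap\{v:v_B=0\}$. Thus it is the sum of a vector $d\in\operatorname{Null}A$ and a vector that vanishes on $N$. This is (5). ∎

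The next lemma is Stewart's principle [9].

**Lemma 2.2.** *For every subspace $L\subseteq\mathbb R^n$ there is a constant $M$ such that $\|v\|\le M\operatorname{dist}(v,L^\perp)$ whenever $v$ conforms to an element of $L$.*

*Proof.* Otherwise there are unit vectors $v^k$, conforming to vectors $h^k\in L$, with $\operatorname{dist}(v^k,L^\perp)\to0$. Passing to a subsequence, we may assume that $v^k$ tends to a unit vector $v\in L^\perp$. For large $k$, the vector $v$ conforms to $v^k$, and hence to $h^k$. Then $v^Th^k>0$, which contradicts $v\in L^\perp$. ∎

Unless stated otherwise, we use this lemma with $L=\operatorname{Null}A$ and $L^\perp=\operatorname{Im}A^T$.

## 3. Limiting behavior of the barrier gradients

In this section we compare the iterates with the ray from $\hat x$ in the direction $d$. Let $t_k\equiv\sum_{i=0}^{k-1}\lambda_i^{-1}$ for $k\ge1$, so that $t_k\uparrow+\infty$. Summing (3), we obtain, as in [3, 4],

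$$\nabla\varphi(x^0)-\nabla\varphi(x^k)=\sum_{i=0}^{k-1}\lambda_i^{-1}s^i\in t_ks^*+\operatorname{Im}A^T. \tag{6}$$

**Proposition 3.1.** *Under A1, A2, H1 and H2:*

(i) *the sequence $\{x^k\}$ is bounded;*

(ii) $\lim_{k\to\infty}-\nabla\varphi(x^k)/t_k=s^*$.

*Proof.* (i) Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to h$ along a subsequence. Then $h\ge0$ and $Ah=0$, so (6) gives

$$h^T\big(\nabla\varphi(x^0)-\nabla\varphi(x^k)\big)=t_kh^Ts^*\ge0.$$

Far along the subsequence, $x_j^k>x_j^0$ whenever $h_j>0$. The left-hand side is then negative, a contradiction.

(ii) Let $z^k\equiv\hat x+t_k^{-q}d$. Then $Az^k=b$, and $z^k>0$ for large $k$. We have

$$-\nabla\varphi(z^k)/t_k\to s^*. \tag{7}$$

For $j\in B$ this holds because $z_j^k\to\hat x_j>0$. For $j\in N$ it is the second limit in (4), taken along $z_j^k=a_j(t_ks_j^*)^{-q}$.

Since each $\varphi_j'$ is increasing, the vector

$$v^k\equiv\big(\nabla\varphi(z^k)-\nabla\varphi(x^k)\big)/t_k$$

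conforms to $z^k-x^k\in\operatorname{Null}A$. Its distance to $\operatorname{Im}A^T$ tends to $0$, by (6) and (7). Lemma 2.2 gives $v^k\to0$, and (ii) follows from (7). ∎

## 4. The proximal sequence

### 4.1 Convergence of the dual sequence

We now compare the steps $x^k-x^{k+1}$ with $d$ and obtain the main theorem of [5].

**Theorem 4.1.** *Assume A1, A2, H1 and H2. For every $x^0>0$ and all $\lambda_k>0$ with $\sum_k\lambda_k^{-1}=+\infty$, the dual sequence (3) converges to $s^*$.*

*Proof.* For $k\ge1$, let

$$y^k\equiv\frac{x^k-x^{k+1}}{t_k^{-q}-t_{k+1}^{-q}}\in\operatorname{Null}A .$$

It suffices to find vectors $w^k\ge0$ such that

$$s^k=w^ky^k\qquad\text{and}\qquad w^kd\to s^*. \tag{8}$$

Indeed, $s^k-w^kd=w^k(y^k-d)$ then conforms to $y^k-d\in\operatorname{Null}A$. As $s^k-s^*\in\operatorname{Im}A^T$, Lemma 2.2 gives

$$\|s^k-w^kd\|\le M\|s^*-w^kd\|\to0,$$

and hence $s^k\to s^*$.

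To construct $w^k$, fix $j$. If $s_j^k\ne0$, then by (3) the function

$$\tau(\xi)\equiv t_k+\frac{\varphi_j'(x_j^k)-\varphi_j'(\xi)}{s_j^k}$$

runs monotonically from $t_k$ to $t_{k+1}$ as $\xi$ runs from $x_j^k$ to $x_j^{k+1}$. The mean value theorem for $\tau(\xi)^{-q}$ provides a point $\xi_k$ between $x_j^k$ and $x_j^{k+1}$ such that, with $\tau_k\equiv\tau(\xi_k)$,

$$s_j^k=w_j^ky_j^k,\qquad\text{where}\quad w_j^k\equiv\frac{q\,\varphi_j''(\xi_k)}{\tau_k^{\,q+1}}\ge0. \tag{9}$$

If $s_j^k=0$, then $y_j^k=0$, and (9) holds with $\xi_k\equiv x_j^k$ and $\tau_k\equiv t_k$.

In both cases, the point $(\tau_k,\varphi_j'(\xi_k))$ lies on the segment joining $(t_k,\varphi_j'(x_j^k))$ to $(t_{k+1},\varphi_j'(x_j^{k+1}))$. So $\varphi_j'(\xi_k)/\tau_k$ lies between the corresponding quotients at the endpoints, and Proposition 3.1(ii) yields

$$-\varphi_j'(\xi_k)/\tau_k\to s_j^*,\qquad \tau_k\to+\infty .$$

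If $j\in N$, this forces $\xi_k\to0$. The first limit in (4) then gives $w_j^k\to(s_j^*)^{q+1}/a_j=s_j^*/d_j$.

If $j\in B$, we use that $\{\xi_k\}$ is bounded, by Proposition 3.1(i). By (4) and the continuity of $\varphi_j''$, there is a constant $C$ such that

$$\varphi_j''(\xi_k)\le C\big(1+|\varphi_j'(\xi_k)|^{q+1}\big)=o(\tau_k^{\,q+1}).$$

Thus $w_j^kd_j\to0=s_j^*$. This proves (8). ∎

### 4.2 Convergence rates

The proof of the main theorem is complete. We add that the same tools give the rates in [5, Theorem 4.4]. As in that paper, let

$$\mu_k\equiv\Big(\sum_{i=1}^k\lambda_i^{-1}\Big)^{-1},\qquad \bar s^k\equiv\mu_k\sum_{i=1}^k\lambda_i^{-1}s^i,\qquad \theta\equiv\limsup_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}.$$

Since $\mu_k^{-1}=t_{k+1}-t_1$, we also have $\theta=\limsup_k t_k/t_{k+1}$. The rate for $\{\bar s^k\}$ requires one more hypothesis from [5]:

**(H3)** For some $\nu\ne0$ and every $j$, the function $\varphi_j'(\xi)+\nu\xi\varphi_j''(\xi)$ has a finite limit as $\xi\downarrow0$.

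We also spell out two conditions that are implicit in [5]. One is $\varphi_j''>0$, which is used there to invert the Hessian. The other is $N\neq\emptyset$, without which the objective is constant on the feasible set and the quotients in (i) below are undefined.

**Theorem 4.2.** *Assume A1, A2, H1 and H2, that $N\ne\emptyset$, and that every $\varphi_j''$ is positive on $(0,\infty)$.*

(i) *The sequence $\{x^k\}$ converges to a point $x^*\in X^*$, and*

$$\limsup_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=\limsup_{k\to\infty}\frac{c^T(x^{k+1}-x^*)}{c^T(x^k-x^*)}=\theta^{\,q}.$$

(ii) *If H3 also holds, then $(\bar s^k-s^*)/\mu_k$ converges. If its limit is non-zero, then*

$$\limsup_{k\to\infty}\frac{\|\bar s^{k+1}-s^*\|}{\|\bar s^k-s^*\|}=\theta .$$

*Proof.* (i) Proposition 3.1(ii) and (4) give $t_k^qx_N^k\to d_N>0$. Write $\varphi_B(x_B)\equiv\sum_{j\in B}\varphi_j(x_j)$, and let $x^*$ minimize $D_{\varphi_B}(x_B,x_B^0)$ over $X^*=\{x\ge0:Ax=b,\ x_N=0\}$. As for (2), this minimizer exists and has $x_B^*>0$. Its optimality condition and (6) show that

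$$g^k\equiv\nabla\varphi_B(x_B^k)-\nabla\varphi_B(x_B^*)\in\operatorname{Im}A_B^T.$$

The vector $e^k\equiv t_k^q(x_B^k-x_B^*)$ conforms to $g^k$, and $A_Be^k\to-A_Nd_N$. By Lemma 2.2 with $L=\operatorname{Im}A_B^T$, the sequence $\{e^k\}$ is bounded. In particular, $x^k\to x^*$.

Let $H\equiv\nabla^2\varphi_B(x_B^*)$, so that $t_k^qg^k=He^k+o(1)$. Every cluster point $e$ of $\{e^k\}$ satisfies $A_Be=-A_Nd_N$ and $He\in\operatorname{Im}A_B^T$. The difference $\delta$ of two cluster points therefore has $\delta^TH\delta=0$, so $\delta=0$. Hence $t_k^q(x^k-x^*)$ has a finite non-zero limit. Moreover,

$$t_k^q\,c^T(x^k-x^*)=t_k^q\,(s_N^*)^Tx_N^k\to(s_N^*)^Td_N>0 .$$

Taking quotients of consecutive terms proves (i).

(ii) Multiplying the two limits in (4) gives $q\xi\varphi_j''(\xi)/\varphi_j'(\xi)\to-1$, so H3 forces $\nu=q$. By L'Hospital's rule,

$$\lim_{\xi\downarrow0}\Big[\varphi_j'(\xi)+\Big(\frac{a_j}{\xi}\Big)^{1/q}\Big]=\lim_{\xi\downarrow0}\frac{\xi^{1/q}\varphi_j'(\xi)+a_j^{1/q}}{\xi^{1/q}}=\lim_{\xi\downarrow0}\big[\varphi_j'(\xi)+q\xi\varphi_j''(\xi)\big]\in\mathbb R .$$

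Define $z^k$ as in Proposition 3.1, now with $\hat x=x^*$. It follows that $\nabla\varphi(z^k)+t_ks^*$ converges. By (6), the sequence $p^k\equiv\nabla\varphi(z^k)-\nabla\varphi(x^k)$ then converges modulo $\operatorname{Im}A^T$. Since $p^k$ conforms to $z^k-x^k$, it is bounded by Lemma 2.2.

Also $p_B^k\to0$. For $j\in N$, the mean value theorem, together with (4), (7) and Proposition 3.1(ii), gives

$$t_k^{q+1}(z_j^k-x_j^k)=(\kappa_j+o(1))\,p_j^k,\qquad \kappa_j\equiv qa_j(s_j^*)^{-q-1}>0 .$$

Let $p$ and $p'$ be cluster points of $\{p^k\}$, and put $\delta=p-p'$. Then $\delta\in\operatorname{Im}A^T$ and $\delta_B=0$. Passing to the limit in $t_k^{q+1}\delta^T(z^k-x^k)=0$ along the two subsequences, we get

$$\sum_{j\in N}\kappa_j\delta_jp_j=\sum_{j\in N}\kappa_j\delta_jp_j'=0,$$

whence $\delta=0$. Thus $p^k$ converges, and so does $\nabla\varphi(x^k)+t_ks^*$. Both claims in (ii) now follow from the identity

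$$(\bar s^k-s^*)/\mu_k=\big(\nabla\varphi(x^1)+t_1s^*\big)-\big(\nabla\varphi(x^{k+1})+t_{k+1}s^*\big).\qquad∎$$

## 5. Final remarks

By (6), Proposition 3.1(ii) says that the weighted averages of the dual sequence converge to $s^*$. For barriers satisfying H1 and H2, the first comparison therefore reproves the result that [5] draws from [4] and from the asymptotics of the conjugate function.

In Theorem 4.1, the mean value theorem is applied to $\tau^{-q}$ rather than to $\varphi_j'$. This pairs the intermediate point $\xi_k$ with a matching intermediate time $\tau_k$, which is why no bound on $t_{k+1}/t_k$ is needed. Since the Hessian is never inverted, that theorem also allows $\varphi_j''$ to vanish away from the origin.

The entropy $\varphi_j(\xi)=\xi\log\xi$ does not satisfy H2. It lies outside the theorem of [5], and we make no claim about it here.
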